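\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{Unique Factorization and the Expressiveness of\\ Directed Simplicial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed Simplicial Neural Networks (Dir-SNNs) process a digraph by passing messages among its ordered cliques. Lecha, Cavallo, Dominici, Isufi and Battiloro proved that some of these networks distinguish strictly more digraphs than Directed Graph Neural Networks (Dir-GNNs). Their argument compares two isomorphism tests with each other, and each test with a class of networks. In this paper, we replace these comparisons by one explicit layer, which stores one integer on each simplex. Factoring the integer at a node recovers whatever a Dir-GNN of the same depth computes there, and two four-node digraphs show that the gain is strict. The resulting network works against all such Dir-GNNs at once, on digraphs of every size. The proof takes a few short paragraphs and uses no outside result except unique factorization.
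\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic way to compare two graph learning models is to ask which pairs of graphs each can tell apart. Message passing between nodes cannot detect triangles in general, and this is one reason to lift a graph to a complex before processing it. For digraphs, Lecha et al.~\cite{lecha2024} introduced Dir-SNNs and proved that, on directed flag complexes, some of them are more powerful than the Dir-GNNs of Rossi et al.~\cite{rossi2023}. In this work, we give a short and self-contained proof of that theorem.

\textbf{Related Works.} \textit{Graph neural networks} were related to the Weisfeiler--Leman (WL) test in \cite{xu2019,morris2019}, and Dir-GNNs to its directed version (D-WL) in \cite{rossi2023}. A simplicial test was introduced in \cite{bodnar2021}, where triangles separate it from WL. That strategy was carried over to digraphs in \cite{lecha2024}, the closest work to ours. A WL separation for the larger class of semi-simplicial networks appears in \cite{lecha2025}. \textit{Prime encodings} go back to G\"odel numbering, and were used to hash multisets in color refinement in \cite{kersting2014}. Finally, scalar features were shown to suffice for simulating WL in \cite{amir2023,bravo2024}.

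\textbf{Current Gaps.} The proof in \cite{lecha2024} defines a directed simplicial test (D-SWL), prunes its update rule by two inductions, compares it with D-WL by a third, and with Dir-SNNs by a fourth. Two further steps rest on earlier work. The bound on Dir-GNNs comes from \cite{rossi2023}. The existence of a Dir-SNN attaining D-SWL is referred to \cite{bodnar2021}, assuming injective aggregators and an order-sensitive boundary aggregator. A shortcut is suggested by the remark in \cite{lecha2024} that a Dir-GNN is itself a Dir-SNN, but it yields a network that depends on the Dir-GNN to be beaten. Beating all of them with one network in that way still requires constructing a most expressive Dir-GNN.

\textbf{Contribution.} We avoid these steps as follows.
\begin{enumerate}[leftmargin=19pt]
\item[\textit{\textbf{C1.}}] We write down \textbf{one explicit Dir-SNN layer}, with scalar features and a permutation-invariant aggregator.
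\item[\textit{\textbf{C2.}}] We compare it \textbf{directly with an arbitrary Dir-GNN}. No isomorphism test is needed, and no injective map is assumed to exist.
\end{enumerate}

The ingredients are known. On nodes, our layer is a prime encoding of D-WL in the spirit of \cite{kersting2014}. Our induction is the usual one of \cite{xu2019,morris2019}. Reading the dimension from the size of the boundary and separating by triangles are standard devices in this literature \cite{bodnar2021,truong2024,lecha2024}. What we add is the observation that one formula combining them gives the whole theorem.

\section{Background}
\label{sec:background}

In this section, we recall the \textit{lifting}, the \textit{neighborhoods}, and the two \textit{models} that the theorem compares.

\textbf{Directed Flag Complexes.} Digraphs $\cG=(V,E)$ are finite and have no loops. We write $u\to v$ for $(u,v)\in E$. The $k$-simplices of the directed flag complex $\cK_{\cG}$ are the tuples $(v_0,\dots,v_k)$ with $v_i\to v_j$ whenever $i<j$. For $k=0,1,2$, we call them nodes, edges, and triangles.

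\textbf{Face Maps.} For $k\ge1$, the map $d_i$ deletes $v_i$ from a $k$-simplex $\sigma$, and the boundary of $\sigma$ is $\cB(\sigma)=\{d_0(\sigma),\dots,d_k(\sigma)\}$. A node has empty boundary. We use two of the upper adjacencies of \cite{lecha2024}, denoted there by $\cA^{ij}_{\uparrow,1}$:
\begin{equation}
\cA^{ij}(\sigma)=\{d_j(\kappa)\mid \kappa\in\cK_{\cG},\ d_i(\kappa)=\sigma\},\quad ij\in\{01,10\}.
\label{eq:adj}
\end{equation}
An edge $(u,v)$ has $d_0(u,v)=v$ and $d_1(u,v)=u$. Hence, for a node $v$, the sets $\cA^{01}(v)$ and $\cA^{10}(v)$ consist of its in-neighbors and its out-neighbors, respectively.

\textbf{Directed Networks.} A Dir-GNN \cite{rossi2023} aggregates separately over in- and out-neighbors and combines the results with the feature of the node. Writing $\ms{\cdot}$ for multisets, its layers thus have the form
\begin{equation}
h_v^{l+1}=F_l\bigl(h_v^l,\ \ms{h_u^l\mid u\to v},\ \ms{h_u^l\mid v\to u}\bigr).
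\label{eq:gnn}
\end{equation}
We allow arbitrary functions $F_l$. The Dir-SNN layers of \cite{lecha2024} include all those of the form
\begin{equation}
\begin{aligned}
m^{ij}_\sigma&=\textstyle\bigoplus_{\tau\in\cA^{ij}(\sigma)}\psi_{ij}(x^l_\tau),\qquad
m^{\cB}_\sigma=\bigoplus_{\tau\in\cB(\sigma)}\psi_{\cB}(x^l_\tau),\\
x^{l+1}_\sigma&=\phi\bigl(x^l_\sigma,m^{01}_\sigma,m^{10}_\sigma,m^{\cB}_\sigma\bigr),
\end{aligned}
\label{eq:snn}
\end{equation}
for a choice of aggregator $\bigoplus$, message functions $\psi$, and update function $\phi$. The full model offers more neighborhoods and more message arguments, which our proof does not need.

\textbf{Distinguishing Digraphs.} As in \cite{lecha2024}, initial features are constant and final histograms are compared. The \textit{output} of a Dir-GNN of depth $L$ is $\ms{h^L_v\mid v\in V}$, and that of a Dir-SNN is $\ms{x^L_\sigma\mid\sigma\in\cK_{\cG}}$. A network \textit{distinguishes} two digraphs if its outputs on them differ. Both models are invariant under relabeling, so such digraphs are non-isomorphic.

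\section{An Explicit Directed Simplicial Neural Network}
\label{sec:network}

In this section, we motivate and define the network, and then state the theorem.

\textbf{Motivation.} A node that forgets nothing it receives from its neighbors can reproduce any Dir-GNN afterwards. A product of primes is such a record. The output, however, mixes nodes with higher simplices, so we reserve the prime $2$ to tell them apart.

\textbf{The Network.} Let $p(1)=2,\ p(2)=3,\ p(3)=5,\dots$ be the primes. The network $\cN_L$ starts from $x^0_\sigma=1$ and applies $L$ times the layer
\begin{equation}
x^{l+1}_\sigma=2^{|\cB(\sigma)|}\,3^{x^l_\sigma}
\!\!\prod_{\tau\in\cA^{01}(\sigma)}\!\! p(2x^l_\tau+1)
\!\!\prod_{\tau\in\cA^{10}(\sigma)}\!\! p(2x^l_\tau+2).
\label{eq:layer}
\end{equation}
This is \eqref{eq:snn} with the product as aggregator (empty products being $1$) and
\begin{gather*}
\psi_{01}(x)=p(2x+1),\qquad \psi_{10}(x)=p(2x+2),\\
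\psi_{\cB}(x)=2,\qquad \phi(x,a,b,c)=3^x abc.
\end{gather*}
All features are positive integers, so these functions may be extended to other real arguments in any way.

\textbf{Expressiveness of the Network.} The following is Theorem~1 of \cite{lecha2024}, with the witness and the quantifiers made explicit.

\begin{theorem}\label{thm:main}
For every $L\ge1$, the Dir-SNN $\cN_L$ with the directed flag complex lifting distinguishes
\begin{enumerate}[label=(\roman*),leftmargin=19pt]
\item every pair of digraphs that is distinguished by some Dir-GNN of depth at most $L$, and
\item a pair of digraphs that no Dir-GNN of any depth distinguishes.
\end{enumerate}
\end{theorem}

\textbf{\textit{Proof.}} The complete argument is in the Appendix. It does not use the remarks below.

\textbf{\textit{Remark (Depth).}} There are finitely many digraphs with at most $n$ nodes, up to isomorphism. On these, therefore, one $\cN_L$ dominates the Dir-GNNs of all depths. Without a size bound, no Dir-SNN of fixed depth can do so. Indeed, compare a directed path on $2m$ nodes with the disjoint union of a directed path and a directed cycle on $m$ nodes each. Given a radius, for large $m$ their simplices can be matched so that neighborhoods of that radius agree: match those near the path ends, and the remaining nodes and edges arbitrarily within each dimension. A Dir-SNN of fixed depth thus gives equal outputs for large $m$. Yet a Dir-GNN counting walks of length $2m$ distinguishes the two.

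\textbf{\textit{Remark (Other conventions).}} If a numerical readout is wanted, $\prod_\sigma p(x^L_\sigma)$ determines the output. If sum aggregation is wanted, store $\log x^l_\sigma$, which turns the products in \eqref{eq:layer} into sums. If nodes carry labels from a countable set, number the labels by positive integers and use these numbers as $x^0_v$. The proof applies as it stands, since $h^0_v$ is then a function of $x^0_v$.

\section{Numerical Results}
\label{sec:numerical}

We illustrate part (ii) with an exact computation that can be repeated by hand.

\textbf{Dataset.} For $s\in\{2,3\}$, let $\cG_s$ have node set $\mathbb{Z}/4\mathbb{Z}$ and edges $v\to v+1$ and $v\to v+s$. The triangles of $\cG_2$ are the four tuples $(v,v+1,v+2)$, and $\cG_3$ has none.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Simplex} & $\cG_2$ & $\cG_3$\\ \hline
$v$ & $3\cdot5^2\cdot7^2=3675$ & $3\cdot5^2\cdot7^2=3675$\\ \hline
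$(v,v+1)$ & $2^2\cdot3\cdot5=60$ & $2^2\cdot3=12$\\ \hline
$(v,v+s)$ & $2^2\cdot3\cdot7=84$ & $2^2\cdot3=12$\\ \hline
$(v,v+1,v+2)$ & $2^3\cdot3=24$ & absent\\ \hline
\end{tabular}
\caption{Features computed by $\cN_1$, for each of the four nodes $v$.}
\label{tab:values}
\end{table}

\textbf{Discussion.} In Table~\ref{tab:values}, the odd entries hold everything that a one-layer Dir-GNN can compute, and they agree. The even entries come from the lifting, and they differ.

\section{Conclusions}
\label{sec:conclusions}

We proved the expressiveness theorem of \cite{lecha2024} by exhibiting one Dir-SNN layer and factoring its features. The argument shows that two upper adjacencies and the size of the boundary are enough to surpass Dir-GNNs. The integers involved grow very quickly, so $\cN_L$ is a witness for the theorem and not a practical architecture. We make no claim that it attains the power of D-SWL, which the theorem does not require.

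\begin{thebibliography}{10}

\bibitem{lecha2024}
M.~Lecha, A.~Cavallo, F.~Dominici, E.~Isufi, and C.~Battiloro, ``Higher-order topological directionality and directed simplicial neural networks,'' arXiv:2409.08389, 2024.

\bibitem{rossi2023}
E.~Rossi, B.~Charpentier, F.~Di~Giovanni, F.~Frasca, S.~G\"unnemann, and M.~Bronstein, ``Edge directionality improves learning on heterophilic graphs,'' in \emph{Learning on Graphs Conference}, 2023.

\bibitem{xu2019}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka, ``How powerful are graph neural networks?,'' in \emph{ICLR}, 2019.

\bibitem{morris2019}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe, ``Weisfeiler and Leman go neural: Higher-order graph neural networks,'' in \emph{AAAI}, 2019.

\bibitem{bodnar2021}
C.~Bodnar, F.~Frasca, Y.~G. Wang, N.~Otter, G.~Mont\'ufar, P.~Li\`o, and M.~Bronstein, ``Weisfeiler and Lehman go topological: Message passing simplicial networks,'' in \emph{ICML}, 2021.

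\bibitem{lecha2025}
M.~Lecha, A.~Cavallo, F.~Dominici, R.~Levi, A.~Del~Bue, E.~Isufi, P.~Morerio, and C.~Battiloro, ``Directed semi-simplicial learning with applications to brain activity decoding,'' arXiv:2505.17939, 2025.

\bibitem{kersting2014}
K.~Kersting, M.~Mladenov, R.~Garnett, and M.~Grohe, ``Power iterated color refinement,'' in \emph{AAAI}, 2014.

\bibitem{amir2023}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym, ``Neural injective functions for multisets, measures and graphs via a finite witness theorem,'' in \emph{NeurIPS}, 2023.

\bibitem{bravo2024}
C.~Bravo, A.~Kozachinskiy, and C.~Rojas, ``On dimensionality of feature vectors in MPNNs,'' arXiv:2402.03966, 2024.

\bibitem{truong2024}
Q.~Truong and P.~Chin, ``Weisfeiler and Lehman go paths: Learning topological features via path complexes,'' in \emph{AAAI}, 2024.

\end{thebibliography}

\appendix

We prove the two parts of Theorem~\ref{thm:main} in order.

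\subsection{At Least As Expressive}

Fix a Dir-GNN, padded with identity layers to depth $L$. We claim that for each $l\le L$ there is a function $f_l$ such that
\[
h^l_v=f_l(x^l_v)\quad\text{for every node $v$ of every digraph.}
\]
For $l=0$ this holds because $h^0_v$ is constant. Suppose that it holds for some $l<L$. The four factors in \eqref{eq:layer} use disjoint sets of primes: $2$, $3$, those of odd index at least $3$, and those of even index at least $4$. By unique factorization, the integer $x^{l+1}_v$ therefore determines
\[
x^l_v,\qquad \ms{x^l_u\mid u\to v},\qquad \ms{x^l_u\mid v\to u}.
\]
Applying $f_l$ to each entry gives the three arguments of $F_l$ in \eqref{eq:gnn}, and hence $h^{l+1}_v$. This defines $f_{l+1}$ and proves the claim.

Since $L\ge1$, the integer $x^L_\sigma$ is odd exactly when $\cB(\sigma)$ is empty, that is, when $\sigma$ is a node. So the output of the Dir-GNN is obtained from that of $\cN_L$ by keeping the odd entries and applying $f_L$. Equal outputs of $\cN_L$ thus force equal outputs of the Dir-GNN, which proves (i).

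\subsection{Strictly More Expressive}

For $s\in\{2,3\}$, take the digraph $\cG_s$ on $\mathbb{Z}/4\mathbb{Z}$ with edges $v\to v+1$ and $v\to v+s$. In both digraphs, every node has two in-neighbors and two out-neighbors. If all eight nodes carry the same feature $h$, as they do initially, then layer \eqref{eq:gnn} gives them all the feature $F_l(h,\ms{h,h},\ms{h,h})$. Hence no Dir-GNN distinguishes $\cG_2$ from $\cG_3$.

Both digraphs have four nodes and eight edges. Every edge of $\cG_3$ joins an even node and an odd node, so its flag complex has no other simplex, whereas that of $\cG_2$ contains $(0,1,2)$. The two outputs of $\cN_L$ therefore have different sizes, which proves (ii). \hfill$\blacksquare$

\end{document}
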